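\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\RSE}{RSE}

\begin{document}

\title[The optimal rate of adaptive stochastic momentum]{On the optimal rate of adaptive stochastic momentum for solving high-dimensional linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The adaptive stochastic heavy ball momentum method learns its parameters from the iterates and reduces to a conjugate gradient (CG) method when no sampling is done. For exact gradients, potential theory identifies the best attainable linear rate. We establish the corresponding result for methods that evaluate one stochastic gradient per independent sketch. We work in the high-dimensional limit in which the batch size is proportional to the dimension, the spectrum of $A^\top A$ fills an interval with positive density, and the sketches are Gaussian or, for incoherent matrices, uniformly sampled sets of rows. The optimal exponent is the supremum of a Green function value over planar sets whose harmonic measure satisfies one linear constraint. For a random solution, no rule for combining the stochastic gradients exceeds this exponent, even if it knows the solution and the future sketches. After a random rotation of the unknowns, no black-box method does either. The exponent is approached by stationary finite-memory methods built from a conformal map, and also by a single method that uses no problem parameters. For Gaussian $m\times n$ matrices and batches of $p$ rows, the optimal factor for the squared error is $1/(1+p/n-p/m)$, and a two-step recurrence achieves it.
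\end{abstract}

\maketitle

\let\thefootnote\relax\footnotetext{Key words: linear systems, stochastic methods, adaptive momentum, conjugate gradient, potential theory, lower bounds}
\let\thefootnote\relax\footnotetext{Mathematics subject classification (2020): 65F10, 68W20, 90C25, 31A15, 60B20}

\section{Introduction}

Randomized iterative methods solve a consistent linear system
\begin{equation}\label{LS}
Ax=b,\qquad A\in\R^{m\times n},
\end{equation}
while using only a sketch of it in each iteration. Many of them draw a random matrix $S_k$ with $p$ columns and evaluate the stochastic gradient
\[
g^k=\nabla f_{S_k}(x^k),\qquad f_S(x)=\tfrac12\|S^\top(Ax-b)\|_2^2 .
\]
The randomized Kaczmarz method \cite{SV} and its averaged block variants are of this kind. A common way to speed them up is heavy ball momentum \cite{Polyak,LR},
\begin{equation}\label{HB}
x^{k+1}=x^k-\alpha_kg^k+\beta_k(x^k-x^{k-1}).
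\end{equation}
Zeng, Han, Su and Xie \cite{ZHSX} observed that $\alpha_k$ and $\beta_k$ can be chosen to minimize the distance to the unknown solution. Their adaptive stochastic heavy ball momentum (ASHBM) method needs no spectral information, and for $S_k=I$ it is the conjugate gradient (CG) method for $AA^\top y=b$. They therefore proposed it as a stochastic CG method.

CG is the standard of comparison because it is optimal. If the eigenvalues of $A^\top A$ fill an interval $[\mu,L]$, it reduces the squared error by about $e^{-2\Gamma_\infty}$ per iteration, where
\[
\Gamma_\infty=\log\frac{\sqrt L+\sqrt\mu}{\sqrt L-\sqrt\mu}
\]
is the value at $0$ of the Green function of $[\mu,L]$. In high dimension no gradient method does better \cite{NY,DTT}. This raises a basic question about any stochastic CG method: \emph{what replaces $\Gamma_\infty$ when the gradients are sampled?} One would like to know the best rate for a given spectrum and batch size, which method achieves it, and how much is gained by choosing the parameters adaptively.

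\subsection{Our contributions}

We answer these questions in the limit $n\to\infty$ with $p$ proportional to $n$. We assume that the eigenvalue distribution of $A^\top A$ converges to a law $\nu$ with positive density on $[\mu,L]$, without outliers. The sketches are independent and are either Gaussian or, for incoherent $A$, uniform samples of rows. One gradient is evaluated per sketch. The sampling enters through an effective batch size $\tau$, which is the limit of $p/n$ in the Gaussian case. Define
\begin{equation}\label{Gamma}
F(s)=\int\Big|\frac{\lambda s}{1-\lambda s}\Big|^2d\nu(\lambda),\qquad
\Gamma_\nu(\tau)=\sup\Big\{G_K(0):\int F\,d\omega_K\le\tau\Big\}.
\end{equation}
Here $K$ runs over compact neighborhoods of $[1/L,1/\mu]$ in the complex plane, $G_K$ is the Green function of the exterior of $K$ with pole at $\infty$, and $\omega_K$ is the harmonic measure seen from $0$. We prove that $e^{-2\Gamma_\nu(\tau)}$ is the optimal convergence factor.

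\begin{itemize}
\item[1.] For a Gaussian solution, every method whose iterates are combinations of the stochastic gradients has, after $T$ steps, relative squared error at least $e^{-2T\Gamma_\nu(\tau)-o(T)}$ with probability tending to one as $n\to\infty$ (Theorem \ref{thm-lower}). The coefficients may depend on the solution and on future sketches, so ASHBM and its variants with longer memory are covered. After a random rotation of the unknowns, the bound holds for all black-box methods.

\item[2.] Stationary methods that store finitely many gradients come arbitrarily close to this exponent, in mean square and for all iteration counts (Theorem \ref{thm-upper}). Their coefficients are read off from a conformal map. A single method that knows neither $\nu$ nor $\tau$ also reaches the exponent (Theorem \ref{thm-free}). In this regime, adaptivity cannot improve on the best fixed parameters, and ignorance of the spectrum costs nothing in the exponent.

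\item[3.] The function $\Gamma_\nu$ is concave and is computed by an obstacle problem (Theorem \ref{thm-geometry}). It is smaller than $\Gamma_\infty$ for every finite $\tau$. For densities with square-root edges, the gap is $C_\nu/\tau+o(1/\tau)$ with an explicit constant (Theorem \ref{thm-CG}). For Gaussian matrices, we obtain the exponent and an optimal two-step method in closed form (Theorem \ref{thm-MP}).
\end{itemize}

The main step is Lemma \ref{lem-lemniscate}. It attaches to an arbitrary method a lemniscate of its last residual polynomial, and shows that this lemniscate satisfies the constraint in \eqref{Gamma} up to a small loss.

\subsection{Related work}

\subsubsection{Stochastic momentum}
Loizou and Richt\'arik \cite{LR} proved linear convergence of \eqref{HB} with fixed parameters. The bound of \cite{ZHSX} for ASHBM is at least as good as the bound without momentum, and longer recurrences are studied in \cite{SHX}. For single samples, heavy ball momentum with fixed parameters can fail to accelerate \cite{KNJK}, whereas other momentum schemes succeed \cite{JKKNS}. Bollapragada, Chen and Ward \cite{BCW} showed that large batches restore the fast heavy ball rate. The dependence on the batch size is refined by Garg and Derezi\'nski \cite{GD}, and Morwani et al.\ \cite{MMNK} give lower bounds for specific momentum methods. Deterministic equations for the error in the proportional limit were derived by Paquette et al.\ \cite{PLPP} and Lee et al.\ \cite{LCPP}. Inequality \eqref{energy} below is a version of these equations for arbitrary coefficients. These works analyze particular families of methods. We are not aware of an earlier determination of the optimum over all methods for a general spectrum.

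\subsubsection{Potential theory and lower bounds}
The use of Green functions and conformal maps to design deterministic iterations is classical \cite{ENV,DTT}. Pedregosa and Scieur \cite{PS} construct average-case optimal methods for exact gradients from the limiting spectrum. Closest to our upper bound is the work of Yarotsky \cite{Yar}, who identifies stationary stochastic methods with contours in the plane and uses contours with corners to accelerate under power-law spectra. Section \ref{sec-upper} uses the same correspondence. What we add is the optimal contour and the converse for nonstationary and adaptive methods.

Lower bounds for exact matrix-vector products are given in \cite{NY,Chewi,DEM}, and Lemma \ref{lem-blackbox} is the rotation argument familiar from that literature. The reflection argument in Section \ref{sec-geometry} follows a method of Gustafsson and Sakai \cite{GS} for quadrature domains.

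\subsection{Organization}
Section \ref{sec-prelim} states the assumptions and computes the high-dimensional limit. Section \ref{sec-geometry} studies the extremal problem \eqref{Gamma}. Section \ref{sec-lower} proves the lower bound, and Section \ref{sec-upper} gives the matching methods. Section \ref{sec-CG} compares the result with CG and treats Gaussian matrices. Section \ref{sec-conclusion} lists what remains open.

\section{Notation and Preliminaries}\label{sec-prelim}

\subsection{Notations}
We write $M=A^\top A$, $x^*$ for the solution of \eqref{LS}, $e^k=x^k-x^*$, and $\RSE_k=\|e^k\|_2^2/\|x^*\|_2^2$. With $N_k=A^\top(S_kS_k^\top-I)A$ we have
\[
g^k=(M+N_k)e^k .
\]
The all-ones vector is $\one$, the open unit disk is $\D$, and the Riemann sphere is $\widehat\C$. The symbol $\oint$ denotes the mean over a circle, which is the unit circle unless stated otherwise.

\subsection{Assumptions and methods}
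We consider a sequence of systems indexed by $n$, with $m\ge n$.

\begin{assumption}\label{ass-spectrum}
The empirical eigenvalue distribution of $M$ converges weakly to a law $\nu$ supported on $[\mu,L]$, where $0<\mu<L$. The extreme eigenvalues converge to $\mu$ and $L$. The density $\nu'$ of the absolutely continuous part of $\nu$ is positive almost everywhere on $[\mu,L]$.
\end{assumption}

Let $B_T$ be the least constant such that $\max_{[\mu,L]}|P|\le B_T\|P\|_{L^2(\nu)}$ for all polynomials $P$ of degree at most $T$. The condition on $\nu'$ implies $B_T=e^{o(T)}$ \cite[Theorems 3.2.3 and 4.1.1]{ST}.

\begin{assumption}\label{ass-sampling}
The sketches $S_k\in\R^{m\times p}$ are independent, identically distributed, and of one of the following types, with $\tau\in(0,\infty)$.
\begin{itemize}
\item[(G)] The entries are independent $\mathcal N(0,1/p)$, and $p/n\to\tau$.
\item[(U)] $S_k=\sqrt{m/p}\,I_{:,\mathcal J}$ for a uniformly random set $\mathcal J$ of $p$ rows. The ratio $m/n$ is bounded, $p/m$ has a limit in $(0,1)$, and $p/(n(1-p/m))\to\tau$. Moreover, $A$ is incoherent: for every continuous $\varphi$,
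\[
\max_i\Big|\frac mn\big(A\varphi(M)A^\top\big)_{ii}-\int\lambda\varphi\,d\nu\Big|\to0 .
\]
\end{itemize}
\end{assumption}

Case (G) places no condition on the singular vectors. In case (U), incoherence holds almost surely when the left singular vectors are Haar distributed, by concentration on the sphere. This includes the full-rank random test matrices of \cite{ZHSX}. Both assumptions are in force throughout the paper.

\begin{definition}
A \emph{span method} has $x^0=0$ and $x^k\in\operatorname{Span}\{g^0,\dots,g^{k-1}\}$. Its coefficients are unrestricted and may depend on $A$, on $x^*$, and on all past and future sketches.

A \emph{black-box method} chooses $x^k$ as a measurable function of its own random bits and of the values $f_{S_j}(x^j)$ and $g^j$ for $j<k$. It may know $\nu$ and $\tau$.
\end{definition}

\subsection{Some useful lemmas}

\begin{lemma}\label{lem-noise}
We have $\E N_k=0$ and $\sup_n\E\|N_k\|_2^q<\infty$ for every $q\ge1$. For every continuous $\varphi$,
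\[
\Big\|\E[N_k\varphi(M)N_k]-\frac1\tau\Big(\int\lambda\varphi\,d\nu\Big)M\Big\|_2\to0 .
\]
\end{lemma}

\begin{proof}
In both cases $\E S_kS_k^\top=I$. In case (G), $M+N_k$ is the sample covariance of $p$ independent $\mathcal N(0,M)$ vectors. Its norm has bounded moments, and
\[
\E[N_k\varphi(M)N_k]=p^{-1}\big(\tr(M\varphi(M))M+M\varphi(M)M\big).
\]
In case (U), $\|N_k\|_2\le(m/p)\|M\|_2$. With $X=A\varphi(M)A^\top$ and $\operatorname{diag}X$ its diagonal part,
\[
\E[N_k\varphi(M)N_k]=\Big(\frac mp-1\Big)\frac m{m-1}\,A^\top\Big(\operatorname{diag}X-\frac Xm\Big)A .
\]
The claim follows from these two formulas.
\end{proof}

By a \emph{word} we mean an expression
\[
M^{l_0}N_{i_1}M^{l_1}\cdots N_{i_j}M^{l_j}y,\qquad i_1>\dots>i_j\ge0,\quad j\ge0 .
\]
Its \emph{times} are $i_1,\dots,i_j$. Its \emph{source} $y$ is one of a fixed finite set of independent $\mathcal N(0,I/n)$ vectors, which are independent of the sketches. Put $\mathsf m_l=\int\lambda^ld\nu$.

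\begin{lemma}\label{lem-words}
The inner product of two words converges in probability. The limit is zero unless they have the same times and the same source. In that case it equals $\mathsf m_{l_0+l_0'}$ if $j=0$, and
\[
\tau^{-j}\,\mathsf m_{l_0+l_0'+1}\,\mathsf m_{l_j+l_j'+1}\prod_{i=1}^{j-1}\mathsf m_{l_i+l_i'+2}\qquad\text{if }j\ge1 .
\]
The limiting Gram matrix of any finite set of distinct words is positive definite.
\end{lemma}

\begin{proof}
Write the words as $Zy$ and $Z'y'$. Given the sketches, their inner product has variance $O(\|Z\|_2^2\|Z'\|_2^2/n)$. Its conditional mean is $n^{-1}\tr(Z^\top Z')$ if $y=y'$, and zero otherwise.

Resampling one column of a Gaussian sketch, or exchanging one sampled row for another, changes $N_i$ by a matrix of rank at most two whose norm has bounded moments. It therefore changes the normalized trace by $O(1/n)$ in $L^2$. There are $O(n)$ such variables, so the normalized trace has variance $O(1/n)$. Here we use the Efron--Stein inequality in case (G), and the bounded difference inequality for sampling without replacement in case (U).

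To compute the expectation, condition on all sketches except the latest one that occurs, say $S_i$. If it occurs in only one word, the expectation is zero. Otherwise $Z^\top Z'$ has the middle factor $N_iM^{l_0+l_0'}N_i$, whose mean is $\tau^{-1}\mathsf m_{l_0+l_0'+1}M+o(1)$ by Lemma \ref{lem-noise}. Induction gives the formula.

Finally, each diagonal block of the limiting Gram matrix is a principal submatrix of a tensor product of moment matrices of $\nu$, $\lambda\nu$ and $\lambda^2\nu$. These are positive definite because $\nu$ has infinite support.
\end{proof}

We give the formal linear combinations of words this limiting inner product, and call the result the \emph{limit space}.

\begin{lemma}\label{lem-blackbox}
Fix $T$ and let $n>2T+2$. Apply a black-box method to $(AO)\hat x=Ax^*$, where $O$ is an independent Haar orthogonal matrix, and put $x^k=O\hat x^k$. The process can be realized so that
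\[
x^k\in\operatorname{Span}\{g^0,\dots,g^{k-1},v^0,\dots,v^k\},\qquad 0\le k\le T,
\]
where the $v^j$ are independent $\mathcal N(0,I/n)$ vectors, independent of $x^*$ and of the sketches.
\end{lemma}

\begin{proof}
The method sees $\hat g^k=O^\top g^k$ and $f_{S_k}(x^k)$. Reveal $O$ only through the pairs $(\hat x^k,x^k)$ and $(\hat g^k,g^k)$, as they arise. Condition on $x^*$, the sketches, the random bits and the pairs revealed so far. Then $O$ is uniform among the orthogonal maps consistent with these pairs.

Let $V$ be the span of the earlier $x^j$ and $g^j$. The component of $x^k$ in $V^\perp$, if it is nonzero, has a uniformly distributed direction. We may generate this direction by projecting a fresh Gaussian vector $v^k$ onto $V^\perp$. Induction on $k$ completes the proof.
\end{proof}

\section{The optimal exponent}\label{sec-geometry}

Let $\I=[1/L,1/\mu]$. The function $F$ in \eqref{Gamma} is smooth and subharmonic on $\widehat\C\setminus\I$, with $F(0)=0$ and
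\begin{equation}\label{laplace}
\Delta F(s)=4\int\frac{\lambda^{-2}}{|s-1/\lambda|^4}\,d\nu(\lambda).
\end{equation}
One can think of $s$ as a complex step-size. A gradient step multiplies an eigencomponent by $1-\lambda s$ and injects noise proportional to $\lambda s$, and $F(s)$ is the mean squared ratio of the two.

Let $\K$ be the class of compact sets $K\subset\C$ that contain $\I$ in their interior and for which $\Omega_K=\widehat\C\setminus K$ is connected and regular for the Dirichlet problem. Let $G_K$ be the Green function of $\Omega_K$ with pole at $\infty$. Let $H_K$ be the harmonic function on $\Omega_K$ with boundary values $F$, and put $U_K=H_K-F\ge0$. We extend $G_K$ and $U_K$ by zero on $K$. Define
\[
\gamma(K)=G_K(0),\qquad\Lambda(K)=U_K(0)=\int F\,d\omega_K ,
\]
where $\omega_K$ is the point mass at $0$ if $0\in K$. The precise meaning of \eqref{Gamma} is
\[
\Gamma_\nu(\tau)=\sup\{\gamma(K):K\in\K,\ \Lambda(K)\le\tau\}.
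\]
Since $K\supset\I$, we have $\Gamma_\nu\le\Gamma_\infty$.

The lower bound will produce sets with many components, whereas a stationary method needs a connected set. The next theorem shows that this makes no difference.

\begin{theorem}\label{thm-geometry}
The function $\Gamma_\nu$ is positive, nondecreasing and concave on $(0,\infty)$. The supremum that defines it is unchanged if $K$ is required to be connected and symmetric about the real axis.
\end{theorem}

\begin{proof}
For $0<\varepsilon<1/L$, let $\I_\varepsilon$ be the closed $\varepsilon$-neighborhood of $\I$. Let $\Gamma^\varepsilon$ be the supremum restricted to sets $K\supset\I_\varepsilon$. Then $\Gamma^\varepsilon\uparrow\Gamma_\nu$ as $\varepsilon\downarrow0$, so it suffices to treat $\Gamma^\varepsilon$. Write $G$ and $U$ for the functions belonging to $\I_\varepsilon$.

\emph{Step 1: an obstacle problem.} For $t\ge0$, let $r_t$ be the least superharmonic majorant of $\max(tU-G,0)$ on $\widehat\C\setminus\I_\varepsilon$. Since $U$ is superharmonic there, $0\le r_t\le tU$. For a continuous obstacle, this majorant is continuous and is harmonic off the contact set \cite[Chapter 3]{HKM}. Put
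\[
V_t=G-tU+r_t,\qquad K_t=\{V_t=0\},
\]
with $V_t=0$ on $\I_\varepsilon$. Then $V_t$ is continuous and nonnegative, $V_t-\log|s|$ has a finite limit at $\infty$, and
\begin{equation}\label{obstacle}
\Delta V_t\le t\Delta F\ \text{ on }\C\setminus\I_\varepsilon,\qquad\Delta V_t=t\Delta F\ \text{ on }\{V_t>0\}.
\end{equation}
For $t'>t$, minimality gives $r_t\le r_{t'}\le r_t+(t'-t)U$. Hence
\begin{equation}\label{monotone}
V_{t'}\le V_t\le V_{t'}+(t'-t)U .
\end{equation}
The sets $K_t$ are compact, symmetric about the real axis and increasing in $t$, and $K_0=\I_\varepsilon$.

\emph{Step 2: reflection.} Let $\Pi$ be an open half-plane disjoint from $\I_\varepsilon$, and let $\sigma$ be the reflection in its boundary. We claim that $V_t(\sigma s)\le V_t(s)$ for $s\in\Pi$.

The difference $V_t\circ\sigma-V_t$ vanishes on $\partial\Pi$ and at infinity. Wherever it is positive in $\Pi$, we have $V_t(\sigma s)>0$. There \eqref{obstacle} bounds its Laplacian from below by $t\big((\Delta F)(\sigma s)-\Delta F(s)\big)$. This is nonnegative by \eqref{laplace}, because $\sigma s$ is at least as close as $s$ to every point of $\I$. The maximum principle proves the claim.

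Consequently, if $s\in K_t$ and every point of $\I_\varepsilon$ is at least as close to $s'$ as to $s$, then $s'\in K_t$. Let $s\in K_t\setminus\I_\varepsilon$, and let $\pi(s)$ be its nearest point in the convex set $\I_\varepsilon$. The condition holds for all $s'$ on the segment from $s$ to $\pi(s)$. It also holds for all $s'$ in a small open sector with vertex $s$ around that segment. Thus $K_t$ is connected and is the closure of its interior. Its complement is connected too, since the outward normal ray from a point outside $K_t$ cannot meet $K_t$. In particular $K_t\in\K$.

\emph{Step 3: optimality.} Let $K\in\K$ contain $\I_\varepsilon$. The function $V_t-G_K+tU_K$ is superharmonic on $\Omega_K\setminus\{\infty\}$, bounded near $\infty$, and nonnegative on $K$. It is therefore nonnegative everywhere. For $K=K_t$ it is harmonic with zero boundary values, so it vanishes. Evaluation at $0$ gives
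\begin{equation}\label{duality}
\gamma(K)-t\Lambda(K)\le V_t(0)=\gamma(K_t)-t\Lambda(K_t).
\end{equation}

\emph{Step 4: $\Lambda(K_t)$ is continuous in $t$.} By \eqref{monotone}, $K_t=\bigcap_{t'>t}K_{t'}$. Next let $t>0$, and let $D\subset K_t\setminus\I_\varepsilon$ be a closed disk with center $s$ and radius $\rho$. Put $c=(t/8)\min_D\Delta F>0$.

Suppose that $V_{t'}(s)>0$ for some $t'\in[t/2,t)$. Then $V_{t'}-c|\cdot-s|^2$ is subharmonic on $D\cap\{V_{t'}>0\}$ and positive at $s$. Hence $\max_DV_{t'}\ge c\rho^2$. For $t'$ close to $t$ this contradicts \eqref{monotone}. So $\bigcup_{t'<t}K_{t'}$ is dense in $K_t$, and $K_t$ depends continuously on $t$ in the Hausdorff metric.

For two of these sets $K\subset K'$, the maximum principle gives
\[
0\le\Lambda(K)-\Lambda(K')\le\max_{K'}U_K .
\]
The set $K$ is a continuum of diameter at least $2\varepsilon$. By Beurling's estimate \cite[Chapter III]{GM}, the harmonic measure seen from a point within distance $\delta$ of $K$ puts mass $O(\delta^{1/4})$ farther than $\sqrt\delta$ from that point. Since $F$ is bounded and uniformly continuous outside the interior of $\I_\varepsilon$, it follows that $\max_{K'}U_K\to0$ as the Hausdorff distance tends to zero. This proves the continuity.

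\emph{Step 5: conclusion.} Since $V_t(0)\ge0$, \eqref{duality} gives $t\Lambda(K_t)\le\Gamma_\infty$. So $\Lambda(K_t)$ takes every value in $(0,\Lambda(\I_\varepsilon)]$. Given $\tau>0$, choose $t$ with $\Lambda(K_t)=\tau$, or $t=0$ if $\tau>\Lambda(\I_\varepsilon)$. By \eqref{duality}, the connected set $K_t$ attains $\Gamma^\varepsilon(\tau)$, and
\[
\Gamma^\varepsilon(\tau)=\min_{t\ge0}\,\big(V_t(0)+t\tau\big).
\]
Thus $\Gamma^\varepsilon$ is concave and nondecreasing. It is nonnegative, and equals $\gamma(\I_\varepsilon)>0$ for large $\tau$. By concavity it is positive on $(0,\infty)$.
\end{proof}

\begin{remark}
The theorem implies that $\Gamma_\nu$ is continuous and that
\begin{equation}\label{subhom}
\Gamma_\nu(c\tau)\le c\,\Gamma_\nu(\tau)\qquad\text{for }c\ge1 .
\end{equation}
So the optimal exponent grows at most in proportion to the effective batch size.
\end{remark}

\section{Lower bound for adaptive methods}\label{sec-lower}

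\begin{theorem}\label{thm-lower}
Suppose that Assumptions \ref{ass-spectrum} and \ref{ass-sampling} hold, and let $x^*\sim\mathcal N(0,I/n)$ be independent of the sketches. Fix $T\ge0$. With probability tending to one as $n\to\infty$, all span methods simultaneously satisfy
\begin{equation}\label{lower}
\RSE_T\ge\frac{\mu}{2L(T+2)^2B_T^2}\,e^{-2(T+4)\Gamma_\nu(\tau)} .
\end{equation}
If $A$ is replaced by $AO$ with $O$ an independent Haar orthogonal matrix, then every black-box method satisfies \eqref{lower} with probability tending to one.
\end{theorem}

The proof rests on the following deterministic statement. Rows and columns are indexed by $0,\dots,T$.

\begin{lemma}\label{lem-lemniscate}
Let $\Theta$ be a real strictly lower triangular matrix, and put
\[
P(\lambda)=(I+\lambda\Theta)^{-1}\one,\qquad R(\lambda)=(I+\lambda\Theta)^{-1}\Theta .
\]
Suppose that positive numbers $E_0,\dots,E_T$ satisfy
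\begin{equation}\label{energy}
E_k\ge\int\lambda P_k^2\,d\nu+\frac1\tau\sum_{j<k}E_j\int\lambda^2R_{kj}^2\,d\nu,\qquad0\le k\le T .
\end{equation}
Then $E_T\ge\mu\,(T+2)^{-2}B_T^{-2}e^{-2(T+4)\Gamma_\nu(\tau)}$.
\end{lemma}

\begin{proof}
Put $\epsilon=1/(T+2)$ and $\rho=\epsilon\sqrt\mu/(B_T\sqrt{E_T})$. We must show that $\log\rho\le(T+4)\Gamma_\nu(\tau)$, so we may assume $\rho>1$.

\emph{Step 1: bounds from \eqref{energy}.} Let $D=\operatorname{diag}(\sqrt{E_k})$, and let $u$ be the last unit vector. Dividing \eqref{energy} by $E_k$ and summing over $k$ gives
\begin{equation}\label{avg}
\int\|\lambda D^{-1}RD\|_F^2\,d\nu\le\tau(T+1),\qquad\int\|D^{-1}P\|_2^2\,d\nu\le\frac{T+1}\mu .
\end{equation}
The functions $P_T$ and $\lambda R_{Tj}$ are polynomials of degree at most $T$. So the case $k=T$ of \eqref{energy} gives
\begin{equation}\label{sup}
\rho\,|P_T(\lambda)|\le\epsilon,\qquad\rho^2\,\|\lambda u^\top R(\lambda)D\|_2^2\le\epsilon^2\mu\tau\qquad\text{on }[\mu,L].
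\end{equation}
Since $P_T(0)=1$ and $\rho>1$, the degree $d$ of $P_T$ satisfies $1\le d\le T$.

\emph{Step 2: a rank-one perturbation.} For $c\in\C$ with $|c|=\rho$, let
\[
X=(I+c\one u^\top)^{-1}\Theta .
\]
The inverse exists because $1+c\ne0$. As $\det(I+z\Theta)=1$, the matrix determinant lemma gives
\[
\det(I+zX)=\frac{1+cP_T(z)}{1+c}=\prod_{j=1}^d(1-zs_j),
\]
where $s_1,\dots,s_d$ are the reciprocals of the zeros of $1+cP_T$. Thus the nonzero eigenvalues of $X$ are the numbers $-s_j$. For $\lambda\in[\mu,L]$, the Sherman--Morrison formula gives
\[
Y(\lambda):=\lambda(I+\lambda X)^{-1}X=\lambda R(\lambda)-\frac{c\lambda\,P(\lambda)\,u^\top R(\lambda)}{1+cP_T(\lambda)} .
\]
The nonzero eigenvalues of $Y(\lambda)$ are $-\lambda s_j/(1-\lambda s_j)$. By Schur's inequality, the sum of their squared moduli is at most $\|D^{-1}Y(\lambda)D\|_F^2$.

By \eqref{avg} and \eqref{sup}, the rank-one term of $D^{-1}YD$ has Frobenius norm at most $\frac{\epsilon}{1-\epsilon}\sqrt{\tau(T+1)}$ in $L^2(\nu)$. Integration against $\nu$ and the triangle inequality therefore give
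\begin{equation}\label{schur}
\sum_{j=1}^dF(s_j)\le\frac{\tau(T+1)}{(1-\epsilon)^2}\le\tau(T+4).
\end{equation}

\emph{Step 3: the lemniscate.} The set $\{z:\rho|P_T(z)|\le1\}$ contains $[\mu,L]$ in its interior and does not contain $0$. Its complement is connected, with Green function $d^{-1}\log^+|\rho P_T|$. Moreover,
\[
\log^+|\rho P_T(z)|=\oint_{|c|=\rho}\log|1+cP_T(z)| .
\]
Taking Laplacians, we see that its harmonic measure from $\infty$ is the mean over $c$ of the normalized counting measure of the zeros of $1+cP_T$.

Let $K\in\K$ be the image of this lemniscate under $z\mapsto1/z$. By conformal invariance, the symmetry of the Green function, and \eqref{schur},
\[
\gamma(K)=\frac{\log\rho}d,\qquad\Lambda(K)=\frac1d\oint_{|c|=\rho}\sum_jF(s_j)\le\frac{T+4}d\,\tau .
\]
The definition of $\Gamma_\nu$ and \eqref{subhom} now give
\[
\log\rho\le d\,\Gamma_\nu\Big(\frac{T+4}d\,\tau\Big)\le(T+4)\Gamma_\nu(\tau).\qedhere
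\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-lower}]
By Lemma \ref{lem-blackbox}, both classes of methods produce errors of the form
\begin{equation}\label{recurrence}
e^k=-x^*-\sum_{j<k}\Theta_{kj}(M+N_j)e^j+\sum_{j\le k}\Theta'_{kj}v^j,\qquad0\le k\le T,
\end{equation}
for some real arrays $\Theta$ and $\Theta'$. Whatever these arrays are, $e^T$ is a combination of a fixed finite set of words with sources $x^*,v^0,\dots,v^T$. The Gram matrix of this set has a positive definite limit by Lemma \ref{lem-words}. Hence, with probability tending to one, the norm of \emph{every} combination is within a factor $1+o(1)$ of its norm in the limit space. It thus suffices to bound $\|e^T\|$ in the limit space for arbitrary fixed $\Theta$ and $\Theta'$.

Solving \eqref{recurrence} gives
\[
e^k=-P_k(M)x^*-\sum_{j<k}R_{kj}(M)N_je^j+w^k ,
\]
where $w^k$ is a combination of words that have no times and have sources $v^j$. The terms on the right are mutually orthogonal, since they differ in the source or in the latest time. They remain so after multiplication by $M$.

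Put $E_k=\langle e^k,Me^k\rangle$. By Lemma \ref{lem-words},
\[
\langle R_{kj}(M)N_je^j,\,MR_{kj}(M)N_je^j\rangle=\frac{E_j}\tau\int\lambda^2R_{kj}^2\,d\nu .
\]
Discarding the contribution of $w^k$ gives \eqref{energy}. Each $E_k$ is positive because $P_k(0)=1$. Finally, $\|e^T\|^2\ge E_T/L$ and $\|x^*\|=1$ in the limit space, so Lemma \ref{lem-lemniscate} implies \eqref{lower}.
\end{proof}

\section{Methods that attain the optimal exponent}\label{sec-upper}

Algorithm \ref{alg-stationary} is specified by a real polynomial $Q(z)=\sum_{j=0}^dq_jz^j$. We will obtain $Q$ from a conformal map onto the exterior of a nearly extremal set $K$.

\begin{algorithm}[htbp]
\caption{Stationary momentum method}\label{alg-stationary}
\begin{flushleft}
\textbf{Input:} coefficients $q_0,\dots,q_d$ and an initial point $x^0$. Set $g^j=0$ for $j<0$.
\begin{enumerate}
\item[1:] For $k=0,1,\dots$, draw $S_k$ and compute $g^k=\nabla f_{S_k}(x^k)$.
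\item[2:] Update $x^{k+1}=x^k-\sum_{j=0}^dq_jg^{k-j}$.
\end{enumerate}
\end{flushleft}
\end{algorithm}

\subsection{Convergence analysis}

\begin{theorem}\label{thm-upper}
Suppose that Assumptions \ref{ass-spectrum} and \ref{ass-sampling} hold, and let $\delta>0$. There are a polynomial $Q$ with rational coefficients and a constant $C$, depending only on $\nu$, $\tau$ and $\delta$, with the following property. For all sufficiently large $n$, all $x^*$ and $x^0$, and all $k\ge0$, Algorithm \ref{alg-stationary} satisfies
\[
\E\|x^k-x^*\|_2^2\le Ce^{-2k(\Gamma_\nu(\tau)-\delta)}\|x^0-x^*\|_2^2 .
\]
\end{theorem}

\begin{proof}
We may assume $\delta<\Gamma_\nu(\tau)$. By Theorem \ref{thm-geometry} and the continuity of $\Gamma_\nu$, there is a connected symmetric set $K\in\K$ with $\Lambda(K)<\tau$ and $\gamma(K)>\Gamma_\nu(\tau)-\delta$. Put $r=e^{-\gamma(K)}$. Let $\psi:\D\to\Omega_K$ be the conformal map with $\psi(0)=0$ and $\psi(r)=\infty$. It is real on the real axis, by symmetry. Define
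\begin{equation}\label{filter}
Q(z)=-\frac{1-z}z\,\psi(rz),\qquad\Phi_\lambda(z)=1-z+\lambda zQ(z).
\end{equation}
Both functions are holomorphic for $|z|<1/r$. Choose $\rho$ with $e^{\Gamma_\nu(\tau)-\delta}<\rho<1/r$.

We have $\Phi_\lambda(z)=(1-z)(1-\lambda\psi(rz))$. The map $\psi$ omits $\I$, and $\Phi_\lambda(1)=\lambda Q(1)\ne0$. Hence
\begin{equation}\label{cond1}
\Phi_\lambda(z)\ne0\qquad\text{for }|z|\le\rho,\ \lambda\in[\mu,L].
\end{equation}
Since $F\le H_K$ and $H_K\circ\psi$ is harmonic,
\begin{equation}\label{cond2}
\int\oint_{|z|=\rho}\Big|\frac{\lambda zQ(z)}{\Phi_\lambda(z)}\Big|^2d\nu(\lambda)=\oint_{|z|=\rho}F(\psi(rz))\le\Lambda(K)<\tau .
\end{equation}
Property \eqref{cond1}, and the fact that the left side of \eqref{cond2} is below $\tau$, persist under small uniform perturbations of $Q$ on $|z|\le\rho$. We may therefore replace $Q$ by a polynomial with rational coefficients. By compactness, \eqref{cond1} also holds for $\lambda$ in a closed neighborhood of $[\mu,L]$, which contains the spectrum of $M$ for large $n$.

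Write $1/\Phi_\lambda=\sum_kP_k(\lambda)z^k$ and $zQ/\Phi_\lambda=\sum_{k\ge1}R_k(\lambda)z^k$. Taking generating functions in Algorithm \ref{alg-stationary} gives
\[
e^k=P_k(M)e^0-\sum_{j<k}R_{k-j}(M)N_je^j .
\]
By Parseval's identity, $\sum_k\rho^{2k}P_k(\lambda)^2\le C_0$ uniformly in $\lambda$. The continuous function $\varphi(\lambda)=\lambda\sum_k\rho^{2k}R_k(\lambda)^2$ satisfies $\int\lambda\varphi\,d\nu<\tau$. By Lemma \ref{lem-noise}, there is $\theta<1$ such that $\E[N_j\varphi(M)N_j]\preceq\theta M$ for large $n$.

The vectors $N_je^j$ are martingale differences, so the cross terms vanish in expectation. With $E_k=\E\langle e^k,Me^k\rangle$ we obtain, for every $T$,
\[
\sum_{k\le T}\rho^{2k}E_k\le C_0E_0+\sum_{j<T}\rho^{2j}\,\E\langle N_je^j,\varphi(M)N_je^j\rangle\le C_0E_0+\theta\sum_{j\le T}\rho^{2j}E_j .
\]
Thus $E_k\le C_0(1-\theta)^{-1}\rho^{-2k}E_0$. The theorem follows, since the condition number of $M$ is bounded.
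\end{proof}

\subsection{A parameter-free method}

The polynomial $Q$ depends on $\nu$ and $\tau$. We now show that this knowledge is not needed to reach the exponent. The construction is a search by elimination in the spirit of Levin \cite{Levin}, and it is not intended as a practical solver.

A \emph{candidate} is a triple $(Q,\ell,c)$ consisting of a polynomial with rational coefficients, an integer $\ell\ge1$, and a rational number $c>0$. Fix an enumeration of all candidates.

\begin{algorithm}[htbp]
\caption{Momentum selection by elimination}\label{alg-free}
\begin{flushleft}
\textbf{Input:} a budget of $T$ sketches. Set $x=0$.
\begin{enumerate}
\item[1:] Keep the longest initial segment of candidates with $\sum(\ell+1)\le\sqrt T$, and sort it by decreasing $c$.
\item[2:] If no candidate is left, or fewer than $\sqrt T$ sketches remain, output $x$.
\item[3:] Take the first candidate $(Q,\ell,c)$. Run $\ell$ steps of Algorithm \ref{alg-stationary} from $x$ to obtain $x'$. Let $S$ be the first sketch used, and draw one more sketch $S'$.
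\item[4:] If $f_{S'}(x')\le e^{-2c(\ell+1)}f_S(x)$, set $x=x'$. Otherwise delete the candidate. Return to Step 2.
\end{enumerate}
\end{flushleft}
\end{algorithm}

\begin{theorem}\label{thm-free}
Under the hypotheses of Theorem \ref{thm-lower}, let $\delta>0$ and let $T\ge T_0(\nu,\tau,\delta)$ be fixed. With probability tending to one as $n\to\infty$, the output of Algorithm \ref{alg-free} satisfies $\RSE\le e^{-2T(\Gamma_\nu(\tau)-\delta)}$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm-upper} with a smaller $\delta$ and take $\ell$ large. This gives a candidate with $c>\Gamma_\nu(\tau)-\delta/2$ whose trials multiply $\langle e,Me\rangle$ by at most $\frac12e^{-2c(\ell+1)}$ in expectation, from any starting point. For large $T$ it is kept in Step 1.

There are finitely many possible sequences of decisions in Step 4. Along each of them the coefficients are deterministic. So by Lemma \ref{lem-words}, each quantity $\langle e,Me\rangle$ converges in probability to a positive constant. The observed value $2f_S=\langle e,(M+N)e\rangle$ has the same limit, since $S$ is a fresh sketch. By Fatou's lemma, the limiting ratio in each trial of our candidate is at most half of the threshold. With probability tending to one, it is therefore never deleted.

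On that event, all accepted trials use an exponent of at least $c$. At most $\sqrt T$ sketches are spent on rejected trials, and fewer than $\sqrt T$ are left unused. Hence
\[
\RSE\le(1+o(1))\frac L\mu\,e^{-2c(T-2\sqrt T)},
\]
which implies the claim for large $T$.
\end{proof}

\section{Connection to the conjugate gradient method}\label{sec-CG}

Put $a=e^{-\Gamma_\infty}$ and $\varkappa=(L-\mu)/4$. The equation
\[
\frac1s=\frac{L+\mu}2-\varkappa\Big(\zeta+\frac1\zeta\Big)
\]
defines a conformal map $\zeta$ from $\widehat\C\setminus\I$ onto $\D$, with $\zeta(0)=0$ and $\zeta(\infty)=a$.

Let $\mathrm{sc}$ be the semicircle law on $[-2,2]$. Its Stieltjes transform is $\int(y-\zeta-1/\zeta)^{-1}d\,\mathrm{sc}(y)=-\zeta$, and inserting a factor $y$ in the integrand gives $-\zeta^2$. Taking imaginary parts, we find
\begin{equation}\label{sc}
\int\frac{d\,\mathrm{sc}(y)}{|y-\zeta-1/\zeta|^2}=\frac{|\zeta|^2}{1-|\zeta|^2},\qquad
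\int\frac{y\,d\,\mathrm{sc}(y)}{|y-\zeta-1/\zeta|^2}=\frac{2|\zeta|^2\operatorname{Re}\zeta}{1-|\zeta|^2}.
\end{equation}
If $\nu$ is absolutely continuous, substitute $\lambda=(L+\mu)/2-\varkappa y$ and define $w$ by $\lambda^2d\nu=\varkappa^2w(y)\,d\,\mathrm{sc}(y)$. Then
\begin{equation}\label{Fw}
F=\int\frac{w(y)\,d\,\mathrm{sc}(y)}{|y-\zeta-1/\zeta|^2},\qquad w=\frac{2\pi\lambda^2\nu'(\lambda)}{\sqrt{(L-\lambda)(\lambda-\mu)}} .
\end{equation}

\subsection{Large batches}

\begin{theorem}\label{thm-CG}
Under Assumption \ref{ass-spectrum}, $\Gamma_\nu(\tau)<\Gamma_\infty$ for every $\tau<\infty$, and $\Gamma_\nu(\tau)\to\Gamma_\infty$ as $\tau\to\infty$. If in addition $\nu$ is absolutely continuous and $w$ is continuous and positive on $[-2,2]$, then
\[
\Gamma_\nu(\tau)=\Gamma_\infty-\frac{C_\nu}\tau+o\Big(\frac1\tau\Big),\qquad
C_\nu=\frac{\sqrt{\mu L}}\pi\bigg(\int_\mu^L\frac{\sqrt{\lambda\nu'(\lambda)}}{\big((L-\lambda)(\lambda-\mu)\big)^{3/4}}\,d\lambda\bigg)^2 .
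\]
\end{theorem}

\begin{proof}
For $a<\rho<1$, the set $\I\cup\{|\zeta|\ge\rho\}$ has $\gamma=\log(\rho/a)$ and finite $\Lambda$. Hence $\Gamma_\nu(\tau)\to\Gamma_\infty$.

Let $K$ be connected and symmetric with $0\notin K$, and let $\psi$ and $r$ be as in the proof of Theorem \ref{thm-upper}. Then $\chi=\zeta\circ\psi$ is a univalent self-map of $\D$ with $\chi(0)=0$ and $\chi(r)=a$. If $\gamma(K)\to\Gamma_\infty$ along a sequence, then $r\to a$, and the Schwarz lemma shows that $\chi(z)\to z$ locally uniformly. As $|\chi|\le1$, the convergence also holds in $L^2$ on the unit circle.

Suppose that $\Lambda(K)\le\tau$ along such a sequence. In the limit, the mean of $F$ over every circle $|\zeta|=\rho<1$ is at most $\tau$. However, $\int y^2(y-\lambda)^{-2}d\nu(y)=\infty$ for almost every $\lambda\in[\mu,L]$, because $\nu'>0$. By Fatou's lemma, these means tend to infinity as $\rho\to1$. This contradiction proves $\Gamma_\nu(\tau)<\Gamma_\infty$.

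Now let $w$ be continuous and positive. By \eqref{sc} and \eqref{Fw},
\[
F=\frac{|\zeta|^2J(\zeta)}{1-|\zeta|^2},
\]
where $J(\zeta)$ is an average of $w$. This average concentrates at $2\cos\theta$ as $\zeta\to e^{i\theta}$. So $J$ is continuous on $\overline\D$, with $J(e^{i\theta})=w(2\cos\theta)$.

Write $\chi(z)=ze^{-h(z)}$, and let $u>0$ be the boundary values of the bounded harmonic function $\operatorname{Re}h$. With $\mathsf P_r$ the Poisson kernel at $r$,
\begin{equation}\label{layer}
\Gamma_\infty-\gamma(K)=\log\frac ra=\oint\mathsf P_ru,\qquad\Lambda(K)=\oint\frac{J(\chi)}{e^{2u}-1}.
\end{equation}
Use $1/(e^{2u}-1)\ge1/(2u)-1/2$ and the Cauchy--Schwarz inequality to get
\[
\big(\Gamma_\infty-\gamma(K)\big)\Big(\Lambda(K)+\tfrac12\max J\Big)\ge\frac12\Big(\oint\sqrt{\mathsf P_rJ(\chi)}\Big)^2 .
\]
Apply this to sets with $\Lambda(K)\le\tau$ and $\gamma(K)\ge\Gamma_\nu(\tau)-\tau^{-2}$. With $c=\oint\sqrt{\mathsf P_aJ}$, we obtain
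\[
\liminf_{\tau\to\infty}\tau\big(\Gamma_\infty-\Gamma_\nu(\tau)\big)\ge c^2/2 .
\]

For the converse, choose a real polynomial $h_0$ whose real part on the unit circle is slightly larger than $(c/2)\sqrt{J/\mathsf P_a}$. Then $\oint J/(2\operatorname{Re}h_0)<1$, and $h_0(a)$ is as close to $c^2/2$ as we wish. For large $\tau$, the map $\chi(z)=ze^{-h_0(z)/\tau}$ is univalent on $\overline\D$ and defines a set $K\in\K$. By \eqref{layer}, $\Lambda(K)\le\tau$ and $\tau(\Gamma_\infty-\gamma(K))\to h_0(a)$.

Finally, on the unit circle $\mathsf P_a=\sqrt{\mu L}/\lambda$, and the uniform measure corresponds to the arcsine law on $[\mu,L]$. With \eqref{Fw}, this gives $c^2/2=C_\nu$.
\end{proof}

\subsection{Gaussian matrices}

\begin{theorem}\label{thm-MP}
Let $A$ have independent $\mathcal N(0,1/m)$ entries, with $n/m\to a^2\in(0,1)$, so that $\nu$ is the Marchenko--Pastur law. Then
\[
e^{-2\Gamma_\nu(\tau)}=\frac{1+a^2\tau}{1+\tau}.
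\]
For uniform sampling, this is the limit of $1/(1+p/n-p/m)$. For almost every sequence of such matrices and every $\delta>0$, the bound of Theorem \ref{thm-upper} holds for the method
\begin{equation}\label{twostep}
x^{k+1}=x^k-\frac\tau{1+\tau}\Big(g^k-\frac{g^{k-1}}{1+\tau}\Big)+\frac{1+a^2\tau}{1+\tau}\,(x^k-x^{k-1}),
\end{equation}
started with $x^{-1}=x^0$ and $g^{-1}=0$.
\end{theorem}

\begin{proof}
Here $[\mu,L]=[(1-a)^2,(1+a)^2]$, which agrees with the earlier meaning of $a$. Also $\varkappa=a$ and $w(y)=(1+a^2-ay)/a^2$. Put $\eta=(\zeta-a)/(1-a\zeta)$, so that $-\log|\eta|$ is the Green function of $\I$ with pole at $\infty$. By \eqref{sc} and \eqref{Fw},
\[
a^2F=\frac{|\zeta|^2(1+a^2-2a\operatorname{Re}\zeta)}{1-|\zeta|^2}=(1-a^2)\frac{|\eta|^2}{1-|\eta|^2}+2a\operatorname{Re}\zeta-a^2 .
\]
Let $K\in\K$ with $0\notin K$. Then $\int\operatorname{Re}\zeta\,d\omega_K=0$, and $\int\log|\eta|\,d\omega_K=\log\rho$ with $\rho=ae^{\gamma(K)}$. The function $y\mapsto e^{2y}/(1-e^{2y})$ is convex for $y<0$, so Jensen's inequality gives
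\[
\Lambda(K)\ge\frac{1-a^2}{a^2}\,\frac{\rho^2}{1-\rho^2}-1=\frac{e^{2\gamma(K)}-1}{1-a^2e^{2\gamma(K)}} .
\]
Equality holds for the filled ellipse $K=\I\cup\{|\eta|\ge\rho\}$. The right side increases with $\gamma(K)$, and setting it equal to $\tau$ gives the exponent. Substituting $\tau=p/(n(1-p/m))$ and $a^2=n/m$ gives the formula for uniform sampling.

For the optimal ellipse, $r=a/\rho$, and the point $s=\psi(rz)$ is given by
\[
\eta=\frac{a(z-1)}{1-r^2z},\qquad s=\frac{(1+a\eta)(\eta+a)}{(1-a^2)^2\eta}.
\]
So \eqref{filter} becomes
\[
Q(z)=\frac\tau{1+\tau}\cdot\frac{1-z/(1+\tau)}{1-r^2z},\qquad r^2=\frac{1+a^2\tau}{1+\tau}.
\]
This is the transfer function of \eqref{twostep}. Since $F<H_K$ in $\Omega_K$, the left side of \eqref{cond2} is strictly below $\tau$ on every circle of radius less than $1/r$. The rest of the proof of Theorem \ref{thm-upper} applies unchanged.
\end{proof}

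\begin{remark}
As $\tau\to\infty$, the method \eqref{twostep} becomes Polyak's method with its optimal parameters. With uniform sampling, the optimal decay exponent of the squared error per pass through the rows is the limit of
\[
\frac mp\log\Big(1+\frac pm\Big(\frac mn-1\Big)\Big).
\]
This lies between the CG value $\log(m/n)$ and $m/n-1$, and the ratio of these two numbers tends to one as $m/n\to1$. For ill-conditioned Gaussian systems, the optimal number of passes is thus almost independent of the batch size. A similar insensitivity was observed numerically for ASHBM in \cite{ZHSX}.
\end{remark}

\section{Concluding remarks}\label{sec-conclusion}

We have determined the optimal linear rate of methods that use one stochastic gradient per independent sketch, in the proportional limit and for spectra that fill an interval. The exponent $\Gamma_\nu(\tau)$ plays the role for a stochastic CG method that the Green function of the spectrum plays for CG. It limits every adaptive choice of parameters, and fixed parameters come arbitrarily close to it.

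Several questions remain. The lower bound takes $n\to\infty$ before $T\to\infty$. Some restriction of this kind is needed, because a method with full memory can terminate after $n$ steps. The reduction to connected sets uses the fact that the spectrum is an interval, and we do not determine the optimum for spectra with gaps or outliers. Methods that reuse a sketch for several gradients, and sampling from a fixed partition, are not covered. Finally, we do not claim that ASHBM itself attains $\Gamma_\nu(\tau)$. It would be valuable to find a recurrence as simple as ASHBM that does so without knowledge of the spectrum.

\end{document}
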